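# The Limits of Learning a Fallback Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safeguarded learning to optimize replaces unreliable learned updates with those of a fallback, an averaged operator whose fixed points are the solutions. We ask whether the fallback can be learned too. We allow any measurable rule that makes $N$ adaptive calls to a first-order oracle, provided it is nonexpansive and fixes the minimizers for every smooth convex objective. The rule may be designed with full knowledge of its test instance, including the solution. We prove a lower bound on its error on that very instance. For least squares with normalized Hessian eigenvalues $\lambda_1\le\dots\le\lambda_n$, the best such rule needs $\Theta(\min_j\{j+1/\lambda_{j+1}\})$ calls to halve the error. Thus, up to a constant factor, learning can only remove one slow direction per call and leave the rest to gradient descent. The obstruction disappears if the fallback need only be nonexpansive relative to solutions, and safeguarded iterations still converge with a learned fallback of that kind.

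---

Learning to optimize (L2O) yields algorithms that are fast on problems resembling their training data and may diverge on others. The Safe-L2O method of Heaton, Chen, Wang, and Yin (2023) tests each learned update and replaces a rejected one by a step of a conventional algorithm. This *fallback* must be an averaged operator whose fixed points are the solutions. It also performs every iteration after the last trained layer, so its speed matters. Heaton et al. name a data-driven fallback as future work. We study what such an operator could achieve:

> *How much faster can an averaged fallback become on the problems it was trained for, if it must remain valid on all the others?*

We consider smooth convex minimization and give the learner broad freedom.

1. The fallback may query values and gradients anywhere and combine them nonlinearly. Only oracle calls are counted.
2. It may be nonexpansive in a learned inner product norm.
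3. It may be trained on a single instance, know that instance exactly, and be tested on it.

The third freedom rules out the usual lower bound arguments, which conceal the solution from the algorithm (Nemirovsky and Yudin 1983). Our argument rests on the fallback's obligations to other objectives. Near the training instance we construct an objective whose curvature at most query points is zero in most directions. On that objective, a valid fallback acts locally as the identity in most directions. Nonexpansiveness then transfers its slow progress back to the training instance.

**Review of Related Methods.** Several L2O methods obtain convergence by learning controlled deviations from a hand-designed iteration (Banert et al. 2024; Martin and Belgioioso 2026). Others learn a nonexpansive operator and let it define new solutions (Pesquet et al. 2021). The closest limitation in L2O is due to Ablin et al. (2019). For a class of unrolled LASSO solvers, they show that convergence forces the deep layers toward ISTA with learned step sizes.

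Other obstructions also concern restricted families. Arjevani and Shamir (2016) rule out acceleration for oblivious methods with time-invariant coefficients. Boudou et al. (2026) show that non-affine aggregation of gradients can destroy monotonicity. Yuan and Ma (2020) and Attia and Koren (2021) show that Nesterov's method can amplify an initial perturbation exponentially. The latter place pieces of zero and maximal curvature along its trajectory. We borrow that device and arrange the pieces in fine layers, as in the theory of microstructure (Müller 1999). These results exhibit a bad objective for a given method. We know of no earlier lower bound for nonexpansive methods of unrestricted form on an objective prescribed in advance.

**Our Contribution.** We prove such a bound, for quadratic and nonquadratic instances (Theorem 2). For every full-column-rank least squares problem, we match it up to a universal constant with an explicit fallback (Theorem 3 and Corollary 1). We then identify a weaker requirement under which three calls suffice and Safe-L2O still converges (Theorem 4).

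## Fixed Point Methods and Interpolation

For a symmetric positive definite matrix $M$, write $\langle u,v\rangle_M=\langle u,Mv\rangle$, with norm $\|\cdot\|_M$. Norms without a subscript are Euclidean. An operator is *nonexpansive* if it is 1-Lipschitz. It is *averaged* if it is a strict convex combination of the identity $\mathrm I$ and a nonexpansive operator.

A function is *1-smooth* if its gradient is 1-Lipschitz. Let $\mathcal F$ be the set of convex 1-smooth functions on $\mathbb R^n$ that have a minimizer. For $f\in\mathcal F$, the standard fallback is $T=\mathrm I-\nabla f$. Given a learned proposal $\hat x^k$, Safe-L2O sets

$$
x^{k+1}=\begin{cases}\hat x^k&\text{if }\ \|\hat x^k-T(\hat x^k)\|+\beta\|\hat x^k-x^k\|\le\alpha\mu_k,\\ T(x^k)&\text{otherwise.}\end{cases}\tag{1}
$$

Here $\alpha\in(0,1)$ and $\beta>0$. The nonnegative thresholds $\mu_k$ never increase, and each acceptance multiplies the threshold by at most a fixed $\zeta<1$.

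The *jet* of a function at a point is the pair consisting of its value and gradient. We use the following interpolation theorem of Azagra, Le Gruyer, and Mudarra (2018, Proposition 2.1 and Theorem 2.4). For finite sets, see also Taylor, Hendrickx, and Glineur (2017).

**Theorem 1.** *Let $E$ be a nonempty subset of a Euclidean space. The pairs $(\varphi(y),g(y))_{y\in E}$ are the jets of a convex 1-smooth function on that space if and only if*

$$
\varphi(y)-\varphi(z)-\langle g(z),y-z\rangle-\tfrac12\|g(y)-g(z)\|^2\ge0\quad\text{for all }y,z\in E.\tag{2}
$$

## Learned Fallback Operators

For $N\ge1$, an *$N$-call scheme* is a list of Borel maps $q_1,\dots,q_{N+1}$, used as in Algorithm 1. These maps hold everything learned in training. The scheme accesses the current objective only through its calls.

> **Algorithm 1: General $N$-Call Scheme**
>
> 1. Receive the input $x$.
> 2. For $k=1,\dots,N$, set $z^k\leftarrow q_k(x,o^1,\dots,o^{k-1})$ and $o^k\leftarrow(f(z^k),\nabla f(z^k))$.
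> 3. Return $T_f(x)\triangleq q_{N+1}(x,o^1,\dots,o^N)$.

Our first assumption says that the scheme, like the gradient step, is valid throughout $\mathcal F$. For each objective it demands less than Safe-L2O does.

**Assumption 1.** *There is a symmetric positive definite $M$ such that, for every $f\in\mathcal F$, i) $T_f$ fixes every minimizer of $f$ and ii) $T_f$ is nonexpansive in $\|\cdot\|_M$.*

Schemes satisfying this assumption with a common $M$ are closed under composition. Hence $N$ may be read as the total number of calls over many fallback iterations.

The second assumption describes the test instance.

**Assumption 2.** *In some orthonormal coordinates $x=(y,y')\in\mathbb R^m\times\mathbb R^{n-m}$, with $1\le m\le n$, the instance $f\in\mathcal F$ has the form $f(x)=h(y)+r(y')$. The function $h$ is $C^2$, and there are $\sigma,\tau>0$ such that, everywhere,*

$$
\sigma\mathrm I\preceq\nabla^2h\preceq(1-\sigma)\mathrm I\qquad\text{and}\qquad\operatorname{tr}\nabla^2h\le\tau .
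$$

The choice $m=n$ requires no separability, and $\sigma$ does not enter the bound. We say a scheme *halves the error* at radius $R$ if $T_f$ maps the $\|\cdot\|_M$-ball of radius $R$ about a minimizer into the concentric ball of radius $R/2$. All proofs are in the appendix.

**Theorem 2.** *Let an $N$-call scheme satisfy Assumption 1, and let $f$ satisfy Assumption 2 with minimizer $x^\star$. Fix $R>0$. Equip $V=\mathbb R^m\times\{0\}$ with $\langle\cdot,\cdot\rangle_M$, and let $v$ be uniform on its sphere of radius $R$. Then*

$$
\mathbb E\,\big\langle T_f(x^\star+v)-x^\star,\ v\big\rangle_M\ \ge\ \left(1-\frac{2N(1+\tau)}{m}\right)R^2.\tag{3}
$$

*In particular, halving the error requires $N\ge m/(4(1+\tau))$.*

On a quadratic with $\operatorname{tr}\nabla^2h=\tau$, the term $2N\tau/m$ is the first-order progress of $N$ gradient steps of size 2. Everything else that learning can contribute is covered by the term $2N/m$.

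**Remark 1.** Momentum and hidden states do not avoid the bound. Suppose an $N$-call operator $\widehat T_f$ acts on a larger Euclidean space. Suppose that, for all $f\in\mathcal F$, it is nonexpansive and fixes $\iota w$ for every minimizer $w$, where $\iota$ is a fixed linear injection. Let $\iota^\dagger$ be the pseudoinverse. Then $T_f=\iota^\dagger\widehat T_f\iota$ satisfies Assumption 1 with $\|x\|_M=\|\iota x\|$, and $\|T_f(x)-x^\star\|_M\le\|\widehat T_f(\iota x)-\iota x^\star\|$.

## Training and Fallback Selection

Consider the family $f_d(x)=\frac12\|Ax-d\|^2$, where $A$ is known and the data $d$ vary. Let $H=A^\top A$ have eigenvalues $0<\lambda_1\le\dots\le\lambda_n\le1$ and orthonormal eigenvectors $e_1,\dots,e_n$. Denote the minimizer by $x_d^\star$. Set $\lambda_{n+1}=1$ and define the *deflated condition number*

$$
\kappa_\star\triangleq\min_{0\le j\le n}\left\{j+\frac1{\lambda_{j+1}}\right\}.
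$$

For every $f\in\mathcal F$ and $z\in\mathbb R^n$, convexity places all minimizers in

$$
C(z)\triangleq\{w:\langle\nabla f(z),w-z\rangle\le0\}.
$$

Algorithm 2 uses these sets to confine the $j$ slowest coordinates, in analogy with deflation for linear systems (Nicolaides 1987). The sets do not depend on the input $x$, which preserves nonexpansiveness. Put $v_i=e_i$ for $1\le i\le j$ and $v_0=-(e_1+\dots+e_j)$.

> **Algorithm 2: Deflated Fallback** (parameters $0\le j\le n$, $K\ge1$, $\delta>0$)
>
> 1. Predict the solution: $c\leftarrow-H^{-1}\nabla f(0)$.
> 2. Form $C\leftarrow\bigcap_{i=0}^jC(c+\delta H^{-1}v_i)$.
> 3. Return $T_f(x)\triangleq(\mathrm I-\nabla f)^K(\operatorname{proj}_C(x))$.

**Theorem 3.** *Algorithm 2 makes $j+K+2$ calls. For every $f\in\mathcal F$, its operator is averaged and has fixed point set $\arg\min f$. There is a constant $B_H$, depending only on $H$, such that for all $d$ and $x$,*

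$$
\|T_{f_d}(x)-x_d^\star\|\le(1-\lambda_{j+1})^K\|x-x_d^\star\|+B_H\delta .
$$

Decreasing $\delta$ costs no calls. Together, the two theorems determine the best learned fallback up to a constant factor.

**Corollary 1.** *Fix $A$, $d$, and $R>0$. Let $N^\star$ be the fewest calls with which a scheme satisfying Assumption 1 halves the error on $f_d$ at radius $R$. Then*

$$
\frac{\kappa_\star}{16}\le N^\star\le\kappa_\star+3 .
$$

*The lower bound allows the scheme to depend on $d$. A single scheme attains the upper bound for all $d$.*

A substantially faster fallback must therefore give up part of Assumption 1. One option is to let the queried halfspace depend on $x$. For an arbitrary learned rule $x\mapsto z(x)$, define

$$
U_f(x)\triangleq(\mathrm I-\nabla f)\big(\operatorname{proj}_{C(z(x))}(x)\big).
$$

This uses the separating hyperplane step of Solodov and Svaiter (1999). It never increases the distance to a solution, although it may increase the distance between two inputs.

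**Theorem 4.** *i) Keep $T=\mathrm I-\nabla f$ in the test in (1), and replace the fallback update by $U_f(x^k)$. For every $f\in\mathcal F$, every rule $z(\cdot)$, and all proposals, the iterates converge to a minimizer.*

*ii) With $c=-H^{-1}\nabla f(0)$ and $z(x)=c+\delta H^{-1}(x-c)$, where $\delta>0$, the operator makes three calls and satisfies*

$$
\|U_{f_d}(x)-x_d^\star\|\le\frac{\delta}{\lambda_1}\|x-x_d^\star\|\quad\text{for all }d\text{ and }x.
$$

**Remark 2.** Another option is to shrink $\mathcal F$. If every objective is promised to be $\lambda$-strongly convex for a known $\lambda>0$, one may project onto the ball of radius $\|\nabla f(c)\|/\lambda$ about $c$ before a gradient step. This operator is averaged and solves each $f_d$ at once. Theorem 2 concerns fallbacks that rely only on convexity and smoothness.

## Worked Examples

The following counts are consequences of the theorems above.

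### Two Eigenvalues

Let $H=\operatorname{diag}(\lambda,\dots,\lambda,1)$ with $0<\lambda<1$ and $n\ge2$. Two gradient steps, of sizes $1$ and $1/\lambda$, solve the problem exactly. By Theorem 2 with $m=n-1$, a valid fallback needs

$$
N\ge\frac1{4\,(\lambda+1/(n-1))}
$$

calls merely to halve the error. Gradient steps of size just below 2, followed by one step of size 1, halve it in $(1+o(1))\ln2/(2\lambda)$ calls as $\lambda\to0$. If also $n\lambda\to\infty$, then knowing the solution saves at most $28\%$ of these calls.

### Polynomial Spectra

Let $\lambda_i=(i/n)^p$ for a fixed $p>0$. Gradient descent needs order $n^p$ calls, whereas $\kappa_\star=\Theta(n^{p/(p+1)})$. For $p=2$, learning lowers the cost from order $n^2$ to order $n^{2/3}$, and no valid fallback improves this exponent.

### Logistic Regression

Let $f(x)=\sum_i\log(1+e^{-(Ax)_i})+\frac\lambda2\|x\|^2$, where $A$ is any matrix and $\lambda>0$ satisfies $\|A\|_2^2/4+\lambda<1$. Assumption 2 holds with $m=n$ and $\tau=\|A\|_F^2/4+n\lambda$. If $n\lambda\ge1+\|A\|_F^2/4$, every valid fallback needs at least $1/(8\lambda)$ calls to halve the error. Gradient descent needs at most $\lceil1/\lambda\rceil$.

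## Conclusions

Requiring a fallback to be nonexpansive on unseen objectives limits its speed on its own training instance. For least squares, the limit is the deflated condition number, and a projection followed by gradient descent attains it up to a constant factor. Safe-L2O does not need this requirement for convergence, so Theorem 4 offers a better target for training.

Our characterization for every instance is confined to least squares. Our lower bound does not cover nonsmooth composite instances such as LASSO. We also leave open the best constants in Corollary 1, and whether the additive term in Theorem 3 can be removed with a comparable number of calls.

## Appendix: Proofs

Three lemmas precede the main proof. The first shows that Assumption 1 forces the update into the span of the observed gradients. The second and third construct an objective on which these gradients lie in countably many subspaces of small average dimension.

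**Lemma 1.** *Under Assumption 1, for every $f\in\mathcal F$ and every input $x$,*

$$
M(x-T_f(x))\in G\triangleq\operatorname{span}\{\nabla f(z^1),\dots,\nabla f(z^N)\}.
$$

*Proof.* We project the interpolation data, a device also used by Drori and Taylor (2020). Let $z^0$ minimize $f$, and let $P$ be the Euclidean projector onto $G$. For $0\le k\le N$, assign to $Pz^k$ the jet of $f$ at $z^k$. All the gradients lie in $G$, so projecting the points preserves (2). If two projected points coincide, their two inequalities force the jets to coincide.

Theorem 1 gives a convex 1-smooth interpolant $F$ on $G$. The function $F\circ P$ has the jets of $f$ at every $z^k$, and every point of $z^0+G^\perp$ minimizes it. Hence $F\circ P\in\mathcal F$ and $T_{F\circ P}(x)=T_f(x)$. Assumption 1 yields

$$
\|T_f(x)-z^0-tu\|_M^2\le\|x-z^0-tu\|_M^2\quad\text{for all }t\in\mathbb R,\ u\in G^\perp .
$$

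The terms in $t^2$ cancel, so the coefficients of $t$ must agree. Thus $\langle M(x-T_f(x)),u\rangle=0$ for all $u\in G^\perp$. ∎

**Lemma 2.** *Let $a$ be a nondegenerate Gaussian vector, independent of a random input $x$. For $\eta\ge0$, let oracle $\eta$ answer a query $y$ with $u_\eta(y)+L_\eta(y)a$. Suppose the vectors $u_\eta(y)$ and matrices $L_\eta(y)$ are Borel in $y$ and converge pointwise to $u_0(y)$ and $L_0(y)$ as $\eta\to0$.*

*Let a Borel strategy make adaptive queries $y^1,\dots,y^N$ such that, whatever the answers, the matrix obtained by stacking $L_0(y^1),\dots,L_0(y^N)$ has full row rank. Then the joint law of the input and answers under oracle $\eta$ converges in total variation to their law under oracle $0$.*

*Proof.* A history, consisting of $x$ and the first $k-1$ answers, determines $y^1,\dots,y^k$. By induction on $k$, the conditional law of $a$ is Gaussian and is given by the same formulas as for queries fixed in advance. The same is therefore true of the conditional law $K^k_\eta$ of answer $k$. Using pseudoinverses in these formulas defines $K_\eta^k$ for all histories.

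Fix a history. By the rank hypothesis, the answers of oracle $0$ at the fixed points $y^1,\dots,y^k$ have a nonsingular joint covariance. Hence the mean and covariance of $K^k_\eta$ converge to those of $K^k_0$, and the limiting covariance is nonsingular. It follows that $\mathrm{TV}(K^k_\eta,K^k_0)\to0$.

Changing one kernel at a time bounds the distance between the joint laws by

$$
\sum_{k=1}^N\mathbb E_0\,\mathrm{TV}(K^k_\eta,K^k_0),
$$

where $\mathbb E_0$ averages over histories under oracle $0$. Dominated convergence completes the proof. ∎

**Lemma 3.** *Let $f=h+r$ satisfy Assumption 2. Fix an $N$-call scheme, a finite set $Q\subset\mathbb R^m$, a random input $x$, and $\gamma>0$. There exist*

- *a convex 1-smooth function $\tilde h$ with the jets of $h$ on $Q$, and*
- *a countable family $\mathcal W$ of linear subspaces of $\mathbb R^m$, with $\mathbb R^m\in\mathcal W$,*

*such that $\mathbb E\,\rho(x)\le N(1+\tau)+\gamma$. Here $\rho(x)$ is the least dimension of a member of $\mathcal W$ containing all $N$ gradients of $\tilde h$ observed when the scheme runs from $x$ on $\tilde h+r$.*

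*Proof.* We perturb $h$ at random (Step 1) and approximate the result by functions with directional curvatures 0 and 1 (Step 2). We join these into one convex function (Step 3) and bound $\rho$ by counting directions of curvature 1 (Step 4). The perturbation prevents the scheme from steering its queries toward points with many such directions (Step 5).

Fix $\varepsilon\in(0,1)$ and set $\nu=\sigma^2\varepsilon^2/56$.

**Step 1.** Since $r$ is fixed, we regard the scheme as querying an oracle on $\mathbb R^m$. At points of $Q$ we always supply the jet of $h$, and at previously queried points we supply the stored answer. In either case we spend the call on the first new point outside $Q$ in a fixed infinite list. The resulting strategy makes $N$ distinct queries $y^1,\dots,y^N$ outside $Q$, whatever the answers. Every request of the original scheme lies in $Q\cup\{y^1,\dots,y^N\}$.

Let $P_a$ be the polynomial on $\mathbb R^m$ of degree at most $2N-1$ with coefficient vector $a$. Define

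$$
p_a(y)=P_a(y)\,e^{-\|y\|^2}\prod_{q\in Q}\|y-q\|^2,\qquad h_a=h+p_a .
$$

The jets of $p_a$ vanish on $Q$. At distinct points $y^1,\dots,y^N\notin Q$, the linear map from $a$ to the jets of $p_a$ is onto. Indeed, take $P_a$ to be an affine function times $\prod_{i\ne k}\|y-y^i\|^2$. This produces any desired jet at $y^k$ and zero jets at the other points.

Call $a$ *good* if $\sup_y\|\nabla^2p_a(y)\|\le\nu/(2m)$. This supremum is at most a constant times $\|a\|$. We can therefore take $a$ to be a nondegenerate centered Gaussian, independent of $x$, that is good with probability at least $1-\varepsilon$.

The *reference run* answers queries with the jets of $h_a$. It is defined even when $h_a$ is not convex. Choose $b$ so that, in this run, $\Pr(\|y^k\|>b)\le\varepsilon$ for each $k$.

**Step 2.** Draw $\omega\in[0,1)^m$ and $\theta\in[0,1)$ uniformly, independently of each other and of $(x,a)$. For $\eta>0$, partition $\mathbb R^m$ into half-open cubes of side $\eta$ with centers in $\eta(\mathbb Z^m+\omega)$. The *core* of a cube is the concentric closed cube of side $(1-\varepsilon)\eta$.

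For $\lambda\in(0,1)$, let $w_\lambda$ be the 1-periodic, piecewise quadratic $C^1$ function with $w_\lambda(0)=0$ and $w_\lambda''=\mathbf 1_{[0,\lambda)}-\lambda$ almost everywhere on $[0,1)$. It exists because this second derivative has mean zero. It satisfies $|w_\lambda|\le1$ and $|w_\lambda'|\le1$.

Consider a cube with center $c$. Within this proof, let $(\lambda_i,e_i)$ denote orthonormal eigenpairs of $\nabla^2h(c)$, chosen as Borel functions of $c$. Put $t_i=\langle e_i,y-c\rangle$ and

$$
\phi_i(t)=\tfrac12\lambda_it^2+\eta^4w_{\lambda_i}\!\left(t/\eta^2+\theta\right),
$$

$$
F_c(y)=h_a(c)+\langle\nabla h_a(c),y-c\rangle+\sum_{i=1}^m\phi_i(t_i).
$$

Since $\phi_i''\in\{0,1\}$ almost everywhere, $F_c$ is convex and 1-smooth on all of $\mathbb R^m$.

For $y$ in the cube, call the index $i$ *steep* if the fractional part of $t_i/\eta^2+\theta$ lies in $[0,\lambda_i)$, and *flat* otherwise. Let $s(y)$ count the steep indices. This count does not depend on $a$. For every fixed $y$ and $\omega$,

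$$
\mathbb E_\theta\,s(y)=\sum_i\lambda_i\le\tau.\tag{4}
$$

The *layered run* answers a query in the cube centered at $c$ with the jet of $F_c$. The answer is affine in $a$. For fixed $y,a,\omega,\theta$, it converges to the jet of $h_a$ at $y$ as $\eta\to0$. Thus Lemma 2 applies to the layered and reference runs for each fixed $(\omega,\theta)$.

**Step 3.** Let $E$ consist of $Q$ and all core points $y$ with $\|y\|\le b$ and $\operatorname{dist}(y,Q)\ge\eta$. Assign the jets of $h$ on $Q$, and those of the relevant $F_c$ on $E\setminus Q$. We claim that (2) holds for all small $\eta$, uniformly over $\omega$, $\theta$, and good $a$.

The Hessian of $h$ is uniformly continuous on bounded sets. On each cube meeting the ball of radius $b$, we therefore have

$$
\|\nabla^2h_a(y)-\nabla^2h(c)\|\le\xi,\qquad\xi=\frac\nu{2m}+o(1).
$$

By Taylor's theorem, the values of $F_c$ and $h_a$ differ there by at most $m\xi\eta^2+m\eta^4$. Their gradients differ by at most $\sqrt m\,\xi\eta+\sqrt m\,\eta^2$. For small $\eta$, this gives

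$$
|F_c-h_a|\le\nu\eta^2,\qquad\|\nabla F_c-\nabla h_a\|\le\nu\eta.\tag{5}
$$

On $Q$, the assigned jets equal those of $h_a$.

Inequality (2) holds for two points of $Q$, and for two points of $E\setminus Q$ in the same core. Any other pair $y,z\in E$ has $\ell\triangleq\|y-z\|\ge\varepsilon\eta$. For good $a$, the Hessian of $h_a$ lies between $\frac\sigma2\mathrm I$ and $(1-\frac\sigma2)\mathrm I$. Set

$$
D=h_a(y)-h_a(z)-\langle\nabla h_a(z),y-z\rangle .
$$

Strong convexity, and Theorem 1 applied to $h_a/(1-\sigma/2)$, give

$$
D\ge\frac\sigma4\ell^2,\qquad\tfrac12\|\nabla h_a(y)-\nabla h_a(z)\|^2\le\left(1-\frac\sigma2\right)D .
$$

For the jets of $h_a$, the left side of (2) is thus at least $\sigma^2\ell^2/8$. By (5), replacing them with the assigned jets lowers it by at most

$$
2\nu\eta^2+\nu\eta\ell+\big(2\nu\eta\ell+2\nu^2\eta^2\big)\le\frac{7\nu\ell^2}{\varepsilon^2}=\frac{\sigma^2\ell^2}8 .
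$$

This proves the claim. Theorem 1 now supplies a convex 1-smooth function $\tilde h$ with the assigned jets.

**Step 4.** Fix a small $\eta$, a good $a$, and $(\omega,\theta)$. For $y\in Q$, let $W(y)$ be the span of $\nabla h(y)$. For $y\in E\setminus Q$, let $W(y)$ be spanned by the steep eigenvectors together with

$$
\nabla h_a(c)+\sum_{i\text{ flat}}\phi_i'(t_i)e_i .
$$

In both cases $\nabla\tilde h(y)\in W(y)$. The dimension is at most $1$ in the first case and at most $1+s(y)$ in the second.

There are countably many cubes, and each $\phi_i'$ is constant on each of its countably many flat intervals. Hence only countably many subspaces $W(y)$ occur. Let $\mathcal W$ consist of their finite sums and $\mathbb R^m$.

If all queries of the layered run lie in $E$, it reproduces the actual run on $\tilde h+r$. Otherwise we use $\rho(x)\le m$. In either case, the queries of the layered run satisfy

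$$
\rho(x)\le Z\triangleq N+\sum_{k=1}^N\Big(s(y^k)+m\,\mathbf 1\{y^k\notin E\}\Big).\tag{6}
$$

**Step 5.** For fixed $\eta,\omega,\theta$, the quantity $Z$ depends only on the queries and lies in $[0,N+2Nm]$. By Lemma 2, its expectations in the layered and reference runs differ by $o(1)$ as $\eta\to0$. By dominated convergence, this remains true after averaging over $(\omega,\theta)$.

In the reference run, the queries are independent of $(\omega,\theta)$. Hence (4) gives $\mathbb E\,s(y^k)\le\tau$. A query misses the cores with probability at most $m\varepsilon$, and has norm above $b$ with probability at most $\varepsilon$. Also $\Pr(\operatorname{dist}(y^k,Q)<\eta)\to0$, since $y^k\notin Q$. For small $\eta$, the layered run therefore satisfies

$$
\mathbb E\,Z\le N(1+\tau)+Nm(m+2)\varepsilon .
$$

Since $Z\ge0$ and $a$ is good with probability at least $1-\varepsilon$, some realization of $(a,\omega,\theta)$ has $a$ good and

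$$
\mathbb E_x\,Z\le\frac{N(1+\tau)+Nm(m+2)\varepsilon}{1-\varepsilon}.
$$

Take $\tilde h$ and $\mathcal W$ from this realization. For sufficiently small $\varepsilon$, inequality (6) proves the lemma. ∎

**Proof of Theorem 2.** We replace $f$ by an objective on which the scheme has nearly the same outputs (Step 1). We then bound the rank of the derivative of its update (Step 2) and integrate (Step 3).

Let $S$ and $B$ be the sphere and ball of radius $R$ in $(V,\langle\cdot,\cdot\rangle_M)$. Fix $\gamma>0$.

**Step 1.** Choose a finite $\gamma R$-net $X$ of $x^\star+S$ in the norm $\|\cdot\|_M$. Let $Q$ collect the $\mathbb R^m$-components of $x^\star$ and of all queries made on $f$ from inputs in $X$. Apply Lemma 3 with $x$ uniform on $x^\star+B$, and put $\tilde f=\tilde h+r$.

The function $\tilde f$ is convex and 1-smooth, and $\nabla\tilde f(x^\star)=0$. Hence $\tilde f\in\mathcal F$. From an input in $X$, the scheme receives identical answers on $f$ and $\tilde f$, so $T_f=T_{\tilde f}$ on $X$. Both operators are nonexpansive, and therefore

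$$
\|T_f(x)-T_{\tilde f}(x)\|_M\le2\gamma R\quad\text{for all }x\in x^\star+S.\tag{7}
$$

**Step 2.** Let $J:\mathbb R^m\to\mathbb R^n$ be the coordinate inclusion, and put $\Lambda=J(J^\top MJ)^{-1}$. Then $\Pi=\Lambda J^\top M$ is the $M$-orthogonal projector onto $V$. Define $\psi:V\to V$ by

$$
\psi(v)=\Pi\big(x^\star+v-T_{\tilde f}(x^\star+v)\big).
$$

This map is 2-Lipschitz in $\|\cdot\|_M$. By Lemma 1, $\psi(v)\in\Lambda W$ whenever $W\in\mathcal W$ contains the gradients of $\tilde h$ observed from $x^\star+v$.

A Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set (Evans and Gariepy 1992, Section 3.1). Apply this to $\psi$ followed by the quotient map $V\to V/\Lambda W$. It shows that the range of $D\psi$ lies in $\Lambda W$ almost everywhere on $\psi^{-1}(\Lambda W)$. Since $\mathcal W$ is countable,

$$
\operatorname{rank}D\psi(v)\le\rho(x^\star+v)\quad\text{for almost every }v.
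$$

The eigenvalues of $D\psi(v)$ have modulus at most 2, and the number of nonzero ones is at most its rank. Thus $\operatorname{tr}D\psi(v)\le2\rho(x^\star+v)$ almost everywhere.

**Step 3.** The divergence theorem for Lipschitz fields on $B$, followed by Lemma 3, gives

$$
\mathbb E_{v\in S}\langle\psi(v),v\rangle_M=\frac{R^2}m\,\mathbb E_{v\in B}\operatorname{tr}D\psi(v)\le\frac{2R^2}m\big(N(1+\tau)+\gamma\big).
$$

For $v\in S$, we have $\langle\psi(v),v\rangle_M=R^2-\langle T_{\tilde f}(x^\star+v)-x^\star,v\rangle_M$. Combining this with (7) yields

$$
\mathbb E_{v\in S}\langle T_f(x^\star+v)-x^\star,v\rangle_M\ge\left(1-\frac{2N(1+\tau)+2\gamma}m-2\gamma\right)R^2 .
$$

Letting $\gamma\to0$ proves (3). If the scheme halves the error, the left side is at most $R^2/2$ by the Cauchy–Schwarz inequality. This gives the bound on $N$. ∎

**Proof of Theorem 3.** The three lines of Algorithm 2 use $1$, $j+1$, and $K$ calls. To define the scheme on all possible answers, skip the projection when $C$ is empty. The resulting maps are semialgebraic, hence Borel.

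For $f\in\mathcal F$, the closed convex set $C$ contains $\arg\min f$ and does not depend on $x$. Both $\operatorname{proj}_C$ and $\mathrm I-\nabla f$ are averaged. A finite composition of averaged operators with a common fixed point is averaged, and its fixed points are exactly their common fixed points (Bauschke and Combettes 2017, Chapter 4). This proves the second assertion.

For $f=f_d$, we have $c=x_d^\star$ and $\nabla f(c+\delta H^{-1}v_i)=\delta v_i$. Let $V_j=\operatorname{span}\{e_1,\dots,e_j\}$. Then $C=c+\delta\Sigma_j+V_j^\perp$, where

$$
\Sigma_j=\{u\in V_j:\langle v_i,u\rangle\le\langle v_i,H^{-1}v_i\rangle\text{ for }0\le i\le j\}.
$$

This set is bounded, because each coordinate is bounded above and their sum is bounded below. Let $B_H$ bound the norms of all points in $\Sigma_0,\dots,\Sigma_n$.

Projection onto $C$ preserves the error in $V_j^\perp$ and leaves an error of norm at most $B_H\delta$ in $V_j$. The gradient steps then multiply coordinate $i$ of the error by $(1-\lambda_i)^K$. The stated estimate follows. ∎

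**Proof of Corollary 1.** For the upper bound, choose $j$ attaining $\kappa_\star$ and set $K=\lceil1/\lambda_{j+1}\rceil$. Then $(1-\lambda_{j+1})^K\le e^{-1}<1/2$. For small $\delta$, Theorem 3 halves the error for all $d$ with at most $\kappa_\star+3$ calls.

The lower bound is immediate if $\kappa_\star<2$. Otherwise take $m=\lceil\kappa_\star/2\rceil$. Since $\kappa_\star\le n+1$, we have $m\le n$. By the definition of $\kappa_\star$,

$$
\frac1{\lambda_m}\ge\kappa_\star-(m-1)>\frac{\kappa_\star}2\ge1 .
$$

Assumption 2 thus holds in the eigenbasis of $H$, with $\sigma=\min\{\lambda_1,1-\lambda_m\}$ and $\tau=m\lambda_m$. Theorem 2 gives

$$
N^\star\ge\frac1{4(1/m+\lambda_m)}\ge\frac{\kappa_\star}{16}.\qquad∎
$$

**Proof of Theorem 4.** i) Let $w$ be a minimizer, and put $p=\operatorname{proj}_{C(z(x))}(x)$. The projection and the unit gradient step are firmly nonexpansive and fix $w$. Also $\|\nabla f(x)\|\le\|x-p\|+\|\nabla f(p)\|$. Therefore

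$$
\begin{aligned}\|U_f(x)-w\|^2&\le\|x-w\|^2-\|x-p\|^2-\|\nabla f(p)\|^2\\&\le\|x-w\|^2-\tfrac12\|\nabla f(x)\|^2 .\end{aligned}\tag{8}
$$

The rest follows the convergence argument of Heaton et al. An accepted step has length at most $\alpha\mu_k/\beta$, so the accepted steps have finite total length. Together with (8), this shows that $\|x^k-w\|$ converges for every minimizer $w$.

If infinitely many proposals are accepted, the test in (1) makes their gradients tend to zero. Otherwise (8) gives $\nabla f(x^k)\to0$. In both cases the bounded sequence has a cluster point that is a minimizer. Taking this point as $w$ proves convergence.

ii) The calls are at $0$, $z(x)$, and $p$. For $f=f_d$, we have $c=x_d^\star$ and $\nabla f(z(x))=\delta(x-c)$. The claim is immediate when $x=c$. Otherwise,

$$
p=c+\min\{1,t\}(x-c),\qquad t=\delta\,\frac{\langle x-c,H^{-1}(x-c)\rangle}{\|x-c\|^2}\le\frac\delta{\lambda_1}.
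$$

The final gradient step does not increase the distance to $c$. ∎
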